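# How Many Examples Must an Optimal Online Learner Keep?

Claude

*Autonomous unpublished manuscript*

Sparse online learners decide on arrival whether to keep an example, and they forget the examples they pass over. We ask how many examples such a learner must keep to be as accurate as a learner that keeps everything. Consider $T$ independent examples and a class of VC dimension $d$ whose best error is $\nu$. We give a one-pass learner that does not know $\nu$ and attains the full-data minimax excess risk $O(\sqrt{\nu d/T}+d/T)$, with no logarithmic loss. It keeps $O(\nu T+d\,\mathrm{polylog}(T/d))$ examples in expectation, and $O(d\log(T/d))$ when $\nu T=O(d)$. Conversely, for linear classifiers, every such learner with this accuracy keeps $\Omega(\nu T+d\log(T/d))$ examples. The bounds match up to constants outside a polylogarithmic window of values of $\nu T/d$. On separable data, the number of kept examples can be made independent of the accuracy exactly when the class has finite Littlestone dimension.

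Additional Key Words and Phrases: online-to-batch conversion, support vectors, data selection, agnostic learning

## 1 INTRODUCTION

An online kernel learner pays for every example that it stores. Budget algorithms limit the number stored at any one time. Lu, Sahoo, Zhao, and Hoi [23] observed that this is the wrong count for online-to-batch conversion, because the averaged classifier uses every example that was *ever* stored. Their Sparse Passive-Aggressive (SPA) algorithm controls the cumulative count. It keeps each example with a loss-dependent probability and ignores the rest.

Two limitations remain. First, when SPA is tuned to keep at most $B$ examples in expectation, its bound on the mistake rate is twice the hinge risk of a comparator $f_*$ plus $\|f_*\|^2/B$. This improves with the number of examples kept, but not with the number seen. Second, twice a surrogate risk can be far above the best classification error. Behind both lies a question that concerns every hypothesis class: *how many examples must a one-pass learner keep in order to lose nothing statistically?*

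In this article, we answer this question up to constant factors, except in a narrow range of noise levels. Let the class have VC dimension $d$ and best error $\nu$. With all $T$ examples in memory, the minimax excess risk has order $\sqrt{\nu d/T}+d/T$ [10, 14]. Put $L=\ln(eT/d)$ and $s=1+\nu T/d$.

- **Upper bound (Theorem 5.4).** For every class, one learner attains this excess risk for all $\nu$ at once. The expected number of examples that it keeps is
$$O\big(\nu T+dL\sqrt{s}\,\ln(es)\big).$$
- **Lower bound (Corollary 6.3).** For linear classifiers, every learner with this excess risk keeps $\Omega(\nu T+dL)$ examples in the worst case.
- **Bounded support (Corollary 6.4).** On separable data, a number of kept examples independent of the accuracy suffices if and only if the Littlestone dimension is finite.

The optimal worst-case count is therefore $\Theta(dL)$ when $\nu T=O(d)$, and $\Theta(\nu T)$ when $\nu T\ge dL^2\ln^2L$. In the first regime the error falls exponentially in the number of kept examples. In the second, the learner keeps about as many examples as the best hypothesis misclassifies. Between these regimes our bounds differ by a factor of at most $O(\sqrt L\ln L)$, and we do not close this gap.

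Our guarantees hold in expectation, for independent examples and a known horizon. The low-noise algorithm needs only an empirical risk minimizer. The general algorithm enumerates labelings and is not computationally efficient.

Section 2 discusses earlier work. Sections 3 and 4 present the two stages of the learner, and Section 5 analyzes them. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 RELATED WORK

The question connects three lines of research, which we review in turn.

### 2.1 Sparse Online Kernel Learning

Budget Perceptrons [6, 9] delete support vectors to respect a fixed budget. Zhang et al. [29] and Lu et al. [23] sample the support vectors instead, so that the averaged classifier stays sparse. Cotter et al. [8] obtain optimally sparse kernel classifiers in the batch setting. These guarantees involve a norm bound and a surrogate loss. Ours need no margin and compare with the best classification error, but they require finite VC dimension.

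### 2.2 Optimal PAC Learning

Hanneke [18], building on Simon [28], obtained the optimal rate for separable data. A majority of three independent consistent classifiers also attains it [1, 26]. Høgsgaard [20] calls the empirical risk minimizer on only $O(d)$ examples at a time, but stores and rescans the sample.

With noise, Hanneke, Larsen, and Zhivotovskiy [19] obtained the optimal rate for most noise levels by isolating a region of mass $O(\nu)$ and training separately on it. Our second stage follows that plan, but must find the region while discarding almost all of the data. Engelund Mathiasen, Qian, and Zhivotovskiy [14] obtained the optimal rate for all noise levels, and we use their learner in our last step. All of these learners have access to the whole sample.

### 2.3 Data Selection

Boosting by filtering [12, 16, 27] can store about $d\log(1/\varepsilon)$ examples on separable data, but its classical analyses lose logarithmic factors in the number of examples read. Loss-dependent subsampling has also been studied for risk minimization [24] and logistic regression [15]. Sample compression [25] removes the dependence on $\varepsilon$, but selects after seeing all the data.

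Balcan and Hanneke [3] obtain about $d\nu^2/\varepsilon^2$ class-conditional queries, up to logarithms, for a learner that retains a large unlabeled pool. Our learners retain no such pool, and their cost is the number of state changes in the sense of Reference [21]. To our knowledge, no earlier learner for general VC classes combines the optimal rate with a nearly minimal number of kept examples.

## 3 SPARSE ONLINE LEARNING FOR VC CLASSES

This section defines the model and presents a learner whose error is optimal up to a constant factor.

### 3.1 Problem Setting and Preliminaries

Let $\mathcal H$ be a class of functions $\mathcal X\to\{-1,+1\}$ with VC dimension $d\ge1$, under the usual measurability assumptions. The examples $z_t=(x_t,y_t)$ are drawn independently from a distribution $D$. We write $D(g)$ for the mean of a function or the mass of a set. The error set of a classifier $f$ is $e(f)=\{(x,y):f(x)\ne y\}$. We put $\mathrm{err}(f)=D(e(f))$ and $\nu=\inf_{h\in\mathcal H}\mathrm{err}(h)$. We call $D$ *separable* if some $h\in\mathcal H$ has error zero. The symbol $\lesssim$ hides an absolute constant, and $C$ denotes such a constant.

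**Definition 1.** A *sampling learner* with horizon $T$ maintains a list, initially empty. In round $t$, it appends $(t,z_t)$ with a probability that depends only on $t$, $z_t$, the current list, and a random seed. Its output classifier is a function of the final list and the seed. Its *support size* $B$ is the length of the final list.

The Perceptron and SPA are sampling learners. We will use the standard VC bounds in the following form.

**Proposition 1.** *Let $\mathcal A$ be a family of sets of examples with VC dimension at most $d$, and let $w$ be a $[0,1]$-valued function with $W=D(w)$. Draw $n$ examples, keep each $z$ with probability $w(z)$, and call the kept sample $S$. Then*

*(a)* $\mathbb E\sup_{A\in\mathcal A}\big|\,|S\cap A|/n-D(w1_A)\big|\lesssim\sqrt{Wd/n}$;

*(b)* $\mathbb E\sup\{D(w1_A):A\in\mathcal A,\ A\cap S=\emptyset\}\lesssim (d/n)\ln(e+nW/d)$;

*(c) the expected logarithm of the number of traces of $\mathcal A$ on $S$ is $\lesssim d\ln(e+nW/d)$.*

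*Proof.* Given $|S|=i$, the kept examples are independent with law $wD/W$. Under this law, the expected uniform deviation is $\lesssim\sqrt{d/i}$ [11]. The largest mass of a set missing the sample has expectation $\lesssim d\ln(e+i/d)/(i+1)$ [5].

Now $|S|\sim\mathrm{Bin}(n,W)$. Part (a) follows from $\mathbb E|S|=nW$ and $\mathbb E\big||S|-nW\big|\le\sqrt{nW}$. Part (b) follows from Jensen's inequality and the identity
$$\frac{W}{i+1}\Pr[\mathrm{Bin}(n,W)=i]=\frac1{n+1}\Pr[\mathrm{Bin}(n+1,W)=i+1].\tag{1}$$
Part (c) follows from Sauer's lemma and Jensen's inequality. □

If $T/d$ is below a large absolute constant, our upper bounds hold for a learner that keeps nothing. Otherwise, set
$$J=2\lceil\log_2(T/d)\rceil,\qquad \ell=\lfloor T/(35J)\rfloor,\qquad n=J\ell .$$
Then $T/70\le n\le T/35$ and $n\ge2J^2$. Our algorithms work in $J$ epochs.

### 3.2 Filtered Voting Algorithm (FV)

As in SPA, an example is more likely to be kept if the learner has done badly on it. We use a capped multiplicative rule, in the tradition of References [7, 12]. Given bits $b_1,\dots,b_J$, put
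$$w_1=\frac dT,\qquad w_{j+1}=\begin{cases}\min(1,8w_j)&\text{if }b_j=1,\\ w_j/2&\text{if }b_j=0.\end{cases}\tag{2}$$
The rule is applied pointwise, so $b_j$ and $w_j$ are functions, evaluated when an example arrives.

Filtering with this rule loses a factor $J$ in accuracy, since each epoch reads only a $1/J$ fraction of the data. To remove the loss, we train later classifiers on the examples that earlier ones get wrong, as in References [27, 28].

**ALGORITHM 1: Filtered Voting (FV)**

*Procedure* Filter$(R)$, for a set $R$ of examples:

1. Read $n$ examples and keep those in $R$. Call them $S$.
2. For $j=1,\dots,J$:
   - Read $\ell$ examples and keep each $z$ with probability $w_j(z)$. Call them $S_j$.
   - Choose $h_j\in\mathcal H$ to minimize $|S\cap e(h)|/n+|S_j\cap e(h)|/\ell$.
   - Set $b_j=1_{e(h_j)}$ and apply Equation (2).
3. Return the majority vote of $h_1,\dots,h_J$.

*Procedure* Vote$(R)$: run Filter$(R)$ five times on fresh data and return the majority vote.

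*Main:* compute $F_1=\mathrm{Vote}(\emptyset)$, then $F_2=\mathrm{Vote}(e(F_1))$, then $F_3=\mathrm{Vote}(e(F_1)\cup e(F_2))$.

*Output:* the majority vote $F$ of $F_1,F_2,F_3$.

FV reads $30n$ examples and makes $15J$ calls to a weighted empirical risk minimizer.

## 4 SPARSE LEARNING WITH OPTIMAL EXCESS RISK

FV has expected error $O(\nu+d/T)$. The second stage reduces the coefficient of $\nu$ to one.

### 4.1 Problem Setting and Preliminaries

Fix the output $F$ of FV and let $\mu=\mathrm{err}(F)$. Call an example *hard* if $F(x)\ne y$, and *easy* otherwise. For a function $g$ on $\mathcal X$, define
$$P(g)=\mathbb E\big[g(x)1\{F(x)\ne y\}\big],\qquad N(g)=\mathbb E\big[g(x)1\{F(x)=y\}\big].$$
Let $\mathcal G$ be the class of indicators $1\{h\ne F\}$ for $h\in\mathcal H$. It has VC dimension $d$. If $g^*$ corresponds to $h^*$, then for every bounded function $a$ on $\mathcal X$,
$$D\big(a\,(1_{e(F)}-1_{e(h^*)})\big)=P(ag^*)-N(ag^*).\tag{3}$$

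We use the following result for learners that see their entire sample.

**Proposition 2 ([14]).** *There is a learner, depending on neither $\nu$ nor $\delta$, that from $i\ge1$ independent examples returns $\hat h$ such that, for every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$\mathrm{err}(\hat h)-\nu\lesssim\sqrt{\frac{\nu(d+\ln(1/\delta))}{i}}+\frac{d+\ln(1/\delta)}{i}.$$

By integration, its expected excess risk is $\lesssim\sqrt{\nu d/(i+1)}+d/(i+1)$. This form also holds trivially for $i=0$.

### 4.2 Cover-and-Refit Algorithm (CR)

We seek a small region outside which $h^*$ has little advantage over $F$. We can then keep the examples in that region and retrain on them.

To find the region, we run multiplicative weights [17] on a set of experts. Experts are rewarded for covering hard examples and fined for covering easy ones. A point *closes* for the rest of an epoch once it has received enough votes. This caps the learner's total reward, so the regret bound leaves $h^*$ little advantage on the points that remain open.

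The weights have two levels. The outer experts never change, so their regret is paid once. The inner experts are rebuilt in every epoch, but their regret is multiplied by the small fine $\beta$.

**ALGORITHM 2: Cover and Refit (CR)**

1. Read $n$ examples and keep the hard ones. If there are $M$ of them, set
$$k=\sqrt{1+M/d},\qquad \beta=\min\Big\{\frac18,\ \frac{k}{J\ln(ek)}\Big\}.$$
2. Read $n$ more examples and keep the hard ones. Partition $\mathcal G$ into *cells* according to the values on this second sample. Add a dummy cell containing only the zero function. Give every cell outer weight 1.
3. For $j=1,\dots,J$, with $w_j$ now a function on $\mathcal X$ and $w_1=d/T$:
   - (a) Read $\ell$ examples and keep each easy one with probability $w_j(x)$. In every cell, choose one representative for each labeling of these kept points that the cell realizes. Give every representative inner weight 1.
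   - (b) Read $\ell$ more examples. Before each such round $t$, let $g_{c,t}$ be the inner-weighted average of the representatives of cell $c$. Let $q_t$ be the outer-weighted average of the $g_{c,t}$. Put
   $$v_t(x)=1\Big\{\sum_{t'<t}q_{t'}(x)<\ell/k\Big\},$$
   where $t'$ ranges over step (b) of the current epoch.
     - If $z_t$ is hard, keep it when $v_t(x_t)=1$. If it is kept, multiply the outer weight of each cell $c$ by $1+g_{c,t}(x_t)$.
     - If $z_t$ is easy, keep it with probability $v_t(x_t)w_j(x_t)$. If it is kept, multiply the outer weight of each $c$ by $1-\beta g_{c,t}(x_t)$, and halve the inner weight of every representative $g$ with $g(x_t)=1$.
   - (c) Set $b_j=1\{\sum_tq_t\ge\ell/k\}$, summing over these $\ell$ rounds, and apply Equation (2).
4. Let $v$ be the average of all $n$ functions $v_t$, and let $u=\max(0,1-2v)$.
5. Read $n$ examples and keep each with probability $u(x)$. Apply Proposition 2 to these kept examples to obtain $\hat h$.

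*Output:* draw $\tau$ uniformly from $[0,1]$. Predict $\hat h(x)$ if $u(x)>\tau$, and $F(x)$ otherwise.

CR reads $5n$ examples. Every sampling probability in FV and CR is determined by the round, the current example, and the time-stamped list of kept examples. Hence FV followed by CR is a sampling learner with horizon $T$.

## 5 THEORETICAL ANALYSIS

Throughout this section, we fix $h^*\in\mathcal H$ and write $\nu=\mathrm{err}(h^*)$. Taking the infimum over $h^*$ at the end gives the stated results. We begin with two properties of the weight rule.

**Lemma 5.1.** *For any bits $b_1,\dots,b_J$, the weights in Equation (2) satisfy*

*(a)* $\sum_jw_j\le2d/T+16\sum_jw_jb_j$;

*(b) if $\sum_jb_j\ge J/2$, then $\sum_jw_jb_j\ge J/48$.*

*Proof.* For (a), sum the inequalities $w_{j+1}\le w_j/2+8w_jb_j$.

For (b), let $i$ count the epochs with $b_j=1$ and $w_j\le1/8$. Each of them raises $\log_2w_j$ by 3. The only decreases are at most $J/2$ steps of size 1. Since $\log_2w_1\ge-J/2$ and $w_{J+1}\le1$, we get $3i\le J$. Thus at least $J/6$ epochs have $b_j=1$ and $w_j>1/8$. □

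**Theorem 5.2.** *For every distribution, FV satisfies*
$$\mathbb E\,\mathrm{err}(F)\lesssim\nu+\frac dT,\qquad \mathbb EB\lesssim\nu T+d\ln\frac{eT}{d}.$$

*Proof.* Consider one run of Filter$(R)$ for a fixed $R$, with output $f$. Let $Q_j$ be the minimum of the objective in epoch $j$. Comparing with $h^*$ gives $\mathbb EQ_j\le2\nu$.

The error sets of $\mathcal H$ have VC dimension $d$. With $W_j=D(w_j)$, Proposition 1(a) gives
$$\mathbb ED(w_jb_j)\le2\nu+C\,\mathbb E\sqrt{W_jd/\ell}\le2\nu+\tfrac1{32}\mathbb EW_j+C'd/\ell .$$
Substitute this into Lemma 5.1(a) and absorb the terms in $W_j$ on the left. This yields $J^{-1}\sum_j\mathbb EW_j\lesssim\nu+d/\ell$. Wherever $f$ errs, at least half of the $h_j$ err. Lemma 5.1(b) therefore gives the first of the bounds
$$\mathbb E\,\mathrm{err}(f)\lesssim\nu+dJ/n,\qquad \mathbb E[\text{number kept}]\lesssim nD(R)+\nu n+dJ.\tag{4}$$
The second holds because the expected number kept is $nD(R)+\ell\sum_j\mathbb EW_j$.

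Inside $R$ there is a better bound. Fix $A\subseteq R$. Since $|S\cap A\cap e(h_j)|/n\le Q_j$, Proposition 1(a) with $w=1_A$ gives
$$\mathbb ED(A\cap e(f))\le\frac2J\sum_j\mathbb ED(A\cap e(h_j))\le4\nu+C\sqrt{D(A)d/n}.\tag{5}$$

We now use the level-set argument of Aden-Ali et al. [1]. Let $p(z)=\Pr[z\in e(f)]$ and $A_\theta=\{z\in R:p(z)>\theta\}$. For $A=A_\theta$, the left side of Equation (5) is at least $\theta D(A_\theta)$. Hence
$$D(A_\theta)\lesssim\frac\nu\theta+\frac d{n\theta^2}.$$
A majority of five independent runs errs at $z$ with probability at most $10p(z)^3$. Therefore
$$\mathbb ED\big(R\cap e(\mathrm{Vote}(R))\big)\le30\int_0^1\theta^2D(A_\theta)\,d\theta\lesssim\nu+d/n.\tag{6}$$

Finally,
$$e(F)\subseteq\big(e(F_1)\cap e(F_2)\big)\cup\big((e(F_1)\cup e(F_2))\cap e(F_3)\big).$$
Applying Equation (6) conditionally to $F_2$ and $F_3$ proves the error bound. By Equation (4), each set $R$ used has expected mass $\lesssim\nu+dJ/n$. Summing the counts in Equation (4) over the 15 runs proves the bound on $B$. □

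**Remark.** Suppose that there are $m$ kernels whose feature spaces have dimension at most $d_0$. By Sauer's lemma, the union of their classifiers has VC dimension $O(d_0+\log m)$. If one kernel separates the data, each $h_j$ can be found by linear programming, as a kernel expansion over kept examples. FV then runs in polynomial time and has expected error $O((d_0+\log m)/T)$. It uses $O((d_0+\log m)\log T)$ support vectors in expectation, over all rounds and all kernels together.

Next we analyze CR. Put $\psi(s)=\sqrt s\,\ln(es)$, which is increasing and concave for $s\ge1$.

**Lemma 5.3.** *Condition on $F$ and let $r=\mu n/d$. Then*
$$\mathbb E\big[P((1-u)g^*)-N((1-u)g^*)\big]\lesssim\frac dn\sqrt{1+r},$$
*and CR keeps $\lesssim dr+dJ\psi(1+r)$ examples in expectation.*

*Proof.* Until Step 5, we also condition on $k$. Put $m=k+r/k$, and note that $\ln(e+r)\lesssim m$. Also $k\le\sqrt{2n}\le\ell$, because $n\ge2J^2$.

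*Step 1: the outer weights.* In each epoch, a point stays open until its cumulative vote reaches $\ell/k$, and each vote is at most 1. Hence, pointwise,
$$\frac\ell k\,b_j\le\sum_{t\in\text{epoch }j}v_tq_t\le\frac{2\ell}k.\tag{7}$$

Let $\Gamma$ and $\Lambda$ be the sums of $q_t(x_t)$ over the hard and the easy examples kept in step 3(b), respectively, across all epochs. Define $\Gamma_c$ and $\Lambda_c$ in the same way from $g_{c,t}$. Let $K$ be the logarithm of the number of cells.

The total outer weight starts at $e^K$. Each update multiplies it by $1+q_t(x_t)$ or by $1-\beta q_t(x_t)$, so it ends at most $e^{K+\Gamma-\beta\Lambda}$. Cell $c$ ends with weight at least $2^{\Gamma_c-2\beta\Lambda_c}$, since $1+a\ge2^a$ on $[0,1]$ and $1-a\ge2^{-2a}$ on $[0,1/2]$. Applying this to the dummy cell and to the cell $c^*$ of $g^*$ gives
$$\beta\Lambda\le K+\Gamma,\qquad \Gamma_{c^*}\le2\beta\Lambda_{c^*}+2(K+\Gamma).\tag{8}$$

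By Equation (7), $\mathbb E\Gamma=\mathbb E\sum_tP(v_tq_t)\le2\mu n/k=2dr/k$. By Proposition 1(c), $\mathbb EK\lesssim d\ln(e+r)$. Thus
$$\mathbb E(K+\Gamma)\lesssim dm.\tag{9}$$

*Step 2: the number kept.* The lower bound in Equation (7) gives
$$\mathbb E\Lambda=\mathbb E\sum_j\sum_{t\in\text{epoch }j}N(w_jv_tq_t)\ge\frac\ell k\sum_j\mathbb EN(w_jb_j).$$
With Equations (8) and (9), this shows that $\ell\sum_j\mathbb EN(w_jb_j)\lesssim dkm/\beta$.

If $u(x)>0$, then $v(x)<1/2$. So $x$ closes in more than half of the epochs, and $b_j(x)=1$ in each of them. Lemma 5.1(b) then gives $u\le(48/J)\sum_jw_jb_j$. Together with Lemma 5.1(a), we obtain
$$\ell\sum_j\mathbb EN(w_j)+n\,\mathbb EN(u)\lesssim dkm/\beta.\tag{10}$$
Twice the left side bounds the expected number of easy examples kept.

*Step 3: the inner weights.* In epoch $j$, let $I_j$ be the number of representatives of $c^*$. Let $g_j$ be the one that agrees with $g^*$ on the sample kept in step 3(a).

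The total inner weight of $c^*$ starts at $I_j$. Each easy example kept in step 3(b) multiplies it by $1-g_{c^*,t}(x_t)/2$. Comparing the final total with the final weight of $g_j$ gives
$$\sum g_{c^*,t}(x_t)\le2\ln I_j+2\sum g_j(x_t),$$
where both sums run over those examples. The expectation of $\sum g_j(x_t)$ is
$$\mathbb E\sum_{t\in\text{epoch }j}N(w_jv_tg_j)\le\mathbb E\sum_{t\in\text{epoch }j}N(v_tg^*)+\ell\,\mathbb EN\big(w_jg_j(1-g^*)\big).$$

The sets $\{g=1,\ g^*=0\}$ for $g\in\mathcal G$ have VC dimension at most $d$, and the set for $g_j$ misses the sample of step 3(a). Proposition 1(b) and (c), applied conditionally on $w_j$, give
$$\mathbb E\big[\ln I_j+\ell N(w_jg_j(1-g^*))\big]\lesssim d\,\mathbb E\ln\big(e+\ell N(w_j)/d\big).$$
Sum over $j$, and use Jensen's inequality and Equation (10). This yields
$$\mathbb E\Lambda_{c^*}\le2n\,\mathbb EN(vg^*)+CdJ\ln\Big(e+\frac{km}{\beta J}\Big).$$

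The function $a\mapsto a\ln(e+km/a)$ is increasing. Also $\beta J\le k/\ln(ek)$, and $k/\ln(ek)\ge1$. Writing $km=k^2(m/k)$ with $m/k\ge1$, we get
$$\beta J\ln\Big(e+\frac{km}{\beta J}\Big)\le\frac{k\ln(e+km)}{\ln(ek)}\lesssim k+k\ln\frac mk\lesssim m.$$
Since $\beta\le1/8$, it follows that
$$2\beta\,\mathbb E\Lambda_{c^*}\le\frac n2\,\mathbb EN(vg^*)+Cdm.\tag{11}$$

*Step 4: the remaining advantage of $h^*$.* Let $\Delta=\sup_{g\in c^*}P(g^*(1-g))$. Every $g\in c^*$ agrees with $g^*$ on the sample that defines the cells. Hence Proposition 1(b) gives $n\,\mathbb E\Delta\lesssim d\ln(e+r)\lesssim dm$. Since $g_{c^*,t}$ is an average of members of $c^*$,
$$\mathbb E\Gamma_{c^*}=\mathbb E\sum_tP(v_tg_{c^*,t})\ge n\,\mathbb EP(vg^*)-n\,\mathbb E\Delta .$$
Combining this with Equations (8), (9), and (11) gives $\mathbb E[2P(vg^*)-N(vg^*)]\lesssim dm/n$. Because $v\le1-u\le2v$, we conclude that
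$$\mathbb E\big[P((1-u)g^*)-N((1-u)g^*)\big]\lesssim dm/n.\tag{12}$$

*Step 5: averaging over $k$.* We have $\mathbb Ek^2=1+r$. By Equation (1), $\mathbb Ek^{-2}\le\min(1,1/r)$. Hence $\mathbb Em^2\lesssim1+r$, and Equation (12) proves the first claim.

For the second claim, use $km=k^2+r$ and $1/\beta\le8+J\ln(ek)/k$. The function $\ln^2(ek)$ is concave for $k\ge1$, so the Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E[km/\beta]\le8(1+2r)+J\sqrt{\mathbb Em^2\;\mathbb E\ln^2(ek)}\lesssim r+J\psi(1+r).$$
Equation (10) now bounds the number of easy examples kept. The expected number of hard examples read is $5\mu n=5dr$. □

We can now prove the main result.

**Theorem 5.4.** *For every class of VC dimension $d\ge1$ and every $T\ge d$, there is a sampling learner whose output $f$ satisfies, for every distribution,*
$$\mathbb E\,\mathrm{err}(f)-\nu\lesssim\sqrt{\frac{\nu d}T}+\frac dT,\qquad \mathbb EB\lesssim\nu T+d\,\psi\Big(1+\frac{\nu T}d\Big)\ln\frac{eT}d .$$

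*Proof.* Run FV and then CR. Averaging over $\tau$ and using Equation (3) gives
$$\mathbb E\,\mathrm{err}(f)-\nu=\mathbb ED\big(u\,(1_{e(\hat h)}-1_{e(h^*)})\big)+\mathbb E\big[P((1-u)g^*)-N((1-u)g^*)\big].$$

For the first term, condition on $u$ and put $W=D(u)$. We may assume that $W>0$. Step 5 of CR supplies $i\sim\mathrm{Bin}(n,W)$ independent examples from $uD/W$. Under this law, $h^*$ has error at most $\nu/W$. By Equation (1), $\mathbb E[1/(i+1)]\le1/(nW)$. Proposition 2 therefore bounds the first term by
$$CW\Big(\sqrt{\frac{\nu d}{nW^2}}+\frac d{nW}\Big)=C\Big(\sqrt{\frac{\nu d}n}+\frac dn\Big).$$

Theorem 5.2 gives $\mathbb Er\lesssim1+\nu T/d$. By Lemma 5.3 and Jensen's inequality, the second term is $\lesssim(d/T)\sqrt{1+\nu T/d}$. This proves the risk bound. The bound on $B$ follows from the same two results and the concavity of $\psi$. □

**Remark.** With $L=\ln(eT/d)$, the support size is always $O(\nu T+dL^2\ln^2(eL))$. Indeed, $L\psi(s)\lesssim s$ once $s\ge L^2\ln^2(eL)$.

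## 6 LOWER BOUNDS

The two theorems of this section hold for every horizon. A learner cannot evade them by reading a longer stream.

### 6.1 Separable Data

We say that $\mathcal H$ *contains $p$ independent thresholds* if the following holds for every $N$. There are points $x_{i,a}$, for $i\le p$ and $a\le N$, such that for all $\theta_1,\dots,\theta_p\in\{0,\dots,N\}$, some $h\in\mathcal H$ labels $x_{i,a}$ positive exactly when $a>\theta_i$.

Homogeneous linear classifiers in $\mathbb R^d$ have this property with $p=\lfloor d/2\rfloor$. Take $x_{i,a}=a\mathbf e_{2i-1}+\mathbf e_{2i}$ and the weight vector $\sum_i\big(\mathbf e_{2i-1}-(\theta_i+\frac12)\mathbf e_{2i}\big)$.

**Theorem 6.1.** *Let $\mathcal H$ contain $p$ independent thresholds. Suppose that a sampling learner has expected error at most $\varepsilon$ and $\mathbb EB\le\bar B$ on every separable distribution. Then*
$$\bar B\ge\frac p2\log_2\frac1{2\varepsilon}.$$
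*This remains true if the learner also has any fixed finite number of memory bits, which it may rewrite in every round.*

*Proof.* We build a random distribution whose examples lie at many levels. The learner will be unable to distinguish the levels deeper than those it has already kept. The device of a martingale observed at a random scale is familiar from selective prediction [13].

*Construction.* Fix integers $\lambda,M\ge2$. Identify the points of each of the $p$ blocks with the strings over $\{0,1,2\}$ of length $\sum_{j\le\lambda}(M^j+1)$, in lexicographic order.

Independently in each block, draw a random string in $\lambda$ independent pieces. Piece $j$ is a run of uniform digits whose length is uniform on $\{1,\dots,M^{\lambda-j+1}\}$, followed by a forced digit 1. Let $\pi_j$ be the prefix that ends just before the $j$th forced digit.

An example of level $j$ is, with equal probability, a uniform extension of $\pi_j0$ labeled $-1$ or a uniform extension of $\pi_j2$ labeled $+1$. Deeper levels extend $\pi_j1$, so one threshold labels the whole block correctly. The distribution $D$ picks a uniform block and the level $\min(G,\lambda)$, where $\Pr[G=j]=2^{-j}$ for $j\ge1$.

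*A fixed function cannot separate the levels.* In one block, condition on the first $a<\lambda$ pieces. Fix a $[0,1]$-valued function $\phi$, and let $\bar\phi(\pi)$ be its average over the extensions of $\pi$. We claim that, for $j>a$ and $c\in\{0,2\}$,
$$\mathbb E\big(\bar\phi(\pi_jc)-\bar\phi(\pi_{a+1})\big)^2\le3^\lambda\cdot2\lambda/M.\tag{13}$$

To see this, continue the first $a$ pieces by a completely uniform string, independent of the later run lengths. Let $X_t$ be the value of $\bar\phi$ on its prefix of length $t$. This is a $[0,1]$-valued martingale, so the variances of its increments sum to at most 1.

The position $|\pi_{a+1}|$ is uniform on $M^{\lambda-a}$ consecutive values, while $|\pi_j|+1-|\pi_{a+1}|\le2\lambda M^{\lambda-a-1}$. So any given increment lies between these two positions with probability at most $2\lambda/M$. Orthogonality of the increments gives
$$\mathbb E\big(X_{|\pi_j|+1}-X_{|\pi_{a+1}|}\big)^2\le2\lambda/M.$$
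Given the run lengths, the pair $(\pi_{a+1},\pi_jc)$ is obtained from the uniform string by conditioning on at most $\lambda$ digits. This costs a factor of at most $3^\lambda$ and proves Equation (13).

*Neither can the learner.* Put all of the learner's coins into its seed, and fix the seed. Its *test functions* in a round are the indicators of the points that it would keep, one for each block and label. After round $T$, they are the indicators of the points that it labels positive in each block.

A *skeleton* specifies a round, the content of the extra memory, and the time, block, level, and label of each kept example. The number of skeletons is finite and does not depend on $M$. Let $a_i$ be the deepest level of block $i$ in the skeleton, or 0 if there is none.

Draw in advance the uniform trailing digits for every possible time, block, level, and label. A fixed skeleton then determines its test functions from these digits and the first $a_i$ pieces of each block $i$. These functions are independent of the later pieces, so Equation (13) applies to them.

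Let $\eta$ be the largest deviation $|\bar\phi(\pi_jc)-\bar\phi(\pi_{a_i+1})|$ over all skeletons, blocks, test functions, levels $j>a_i$, and digits $c\in\{0,2\}$. Summing Equation (13) over these choices shows that $\mathbb E\eta\to0$ as $M\to\infty$, uniformly in the seed.

*Progress is slow.* Now let $a_i$ follow the actual run. Condition on $D$ and on the examples before round $t$. Let $\eta_t\le\eta$ be the largest deviation of the current test functions.

In block $i$, examples of all levels $j>a_i$ are kept with probabilities within $\eta_t$ of a common value. Conditioned on exceeding $a_i$, the level exceeds it by at most 2 on average. So the expected increase of $\sum_ia_i$ in round $t$ is at most twice the probability of keeping an example, plus $4\eta_t$. Averaging over $D$ and the seed, the final depths satisfy
$$\mathbb E\sum_ia_i\le2\bar B+4T\,\mathbb E\eta .$$

On each level $j>a_i$, the output classifier has error at least $1/2-\eta$. These levels carry at least a fraction $2^{-a_i}-2^{-\lambda}$ of block $i$. By Jensen's inequality,
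$$\varepsilon\ge\tfrac12\,2^{-(2\bar B+4T\mathbb E\eta)/p}-2^{-\lambda}-\mathbb E\eta .$$
Letting $M\to\infty$ and then $\lambda\to\infty$ gives $\varepsilon\ge\frac12 4^{-\bar B/p}$, which is the claim. □

**Remark.** The extra memory covers budget algorithms that delete examples and maintain finite-precision coefficients, with $B$ counting the examples ever stored. The growth of the cumulative support observed in Reference [23] is thus unavoidable for such algorithms without a margin assumption. For linear classifiers it is $\Omega(d\log(1/\varepsilon))$, although $d$ support vectors suffice in hindsight.

### 6.2 Noisy Data

The next bound uses the distributions from the active-learning lower bound of Beygelzimer et al. [4]. It shows that they remain hard when the learner sees each label before deciding.

**Theorem 6.2.** *Let $d\ge2$ and $0<\nu\le1/2$. Suppose that a sampling learner has $\mathbb EB\le\bar B$ on every distribution with best error at most $\nu$. Then, on one such distribution, its expected excess risk is at least $\gamma\nu/2$, where*
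$$\gamma=\min\Big\{\frac12,\sqrt{\frac{d-1}{24\bar B}}\Big\}.$$

*Proof.* Let $x_0,\dots,x_{d-1}$ be shattered. Give $x_0$ mass $1-2\nu$ and label $-1$. For $\sigma\in\{\pm1\}^{d-1}$, give each other $x_i$ mass $a=2\nu/(d-1)$, and label it $\sigma_i$ with probability $(1+\gamma)/2$. The best error is at most $\nu$. Each $i$ with $f(x_i)\ne\sigma_i$ adds $a\gamma$ to the excess risk of $f$.

Fix all of the learner's coins, and compare the laws of its list under $\sigma$ and under $\sigma$ with coordinate $i$ flipped. Condition on the list before round $t$. If the learner would keep neither $(x_i,+1)$ nor $(x_i,-1)$, the outcome of the round has the same law in both cases.

Otherwise, by data processing, the round contributes relative entropy at most $a\gamma\ln\frac{1+\gamma}{1-\gamma}\le3a\gamma^2$. In such a round, an example at $x_i$ is kept with probability at least $a/4$. By the chain rule, the total relative entropy is at most $12\gamma^2\,\mathbb E_\sigma B_i$, where $B_i$ counts the kept examples at $x_i$.

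The average of this bound over the coins, $\sigma$, and $i$ is at most $12\gamma^2\bar B/(d-1)\le1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$. Hence $f(x_i)\ne\sigma_i$ with average probability at least $1/4$. The average excess risk is at least $(d-1)a\gamma/4=\gamma\nu/2$. □

### 6.3 Consequences

**Corollary 6.3.** *Consider homogeneous linear classifiers in $\mathbb R^d$, with $d\ge2$, and let $0\le\nu\le1/2$. Suppose that a sampling learner has expected excess risk at most $\varepsilon=C_1(\sqrt{\nu d/T}+d/T)$ whenever the best error is at most $\nu$. If $T/d$ is large enough, its worst-case expected support size on these distributions is $\Omega(\nu T+d\ln(T/d))$. The constants depend only on $C_1$.*

*Proof.* Since $\varepsilon\le2C_1\sqrt{d/T}$, Theorem 6.1 gives the term $d\ln(T/d)$. This also covers the term $\nu T$ when $\nu T/d$ is bounded.

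When $\nu T/d$ is large, we have $\varepsilon\le2C_1\sqrt{\nu d/T}<\nu/4$. Theorem 6.2 then gives $\bar B\ge(d-1)\nu^2/(96\varepsilon^2)=\Omega(\nu T)$. □

**Corollary 6.4.** *On separable data, sampling learners can reach arbitrarily small worst-case expected error with uniformly bounded expected support size if and only if $\mathcal H$ has finite Littlestone dimension.*

*Proof.* Suppose that the dimension is $d_L<\infty$. Then some online learner makes at most $d_L$ mistakes and changes its state only on mistakes [22]. Keep those examples and output the hypothesis of a uniformly random round. Its expected error is at most $d_L/T$.

If the dimension is infinite, the class contains thresholds of every finite length, by a theorem of Shelah (see Reference [2]). Theorem 6.1 then applies with $p=1$. □

## 7 CONCLUSIONS

Selecting support examples by sampling, as SPA does, need not cost any accuracy beyond a constant factor in the excess risk. For every VC class, one pass attains the minimax rate while keeping $O(\nu T+d\,\mathrm{polylog}(T/d))$ examples. For linear classifiers, $\Omega(\nu T+d\log(T/d))$ are necessary, and this is the exact order except when $\nu T/d$ lies between a constant and a polylogarithm. Two questions remain: whether $O(\nu T+d\log(T/d))$ examples suffice in that window, and whether CR can be implemented with polynomially many calls to an empirical risk minimizer.
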